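# Graph-Valued Regression Must Look Halfway Down the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph-valued regression, a dyadic tree divides the covariate space $[0,1]^d$ into cells, and each cell carries its own Gaussian graphical model. The guarantees for the Go-CART estimator concern an exhaustive search over trees, and its greedy version was left unanalyzed. We show how far this search can be shortened. We construct trees with $m$ leaves, carrying pairwise distant sparse graphs with a fixed edge weight, in which any $(\frac12-\epsilon)\log_2m$ covariates are independent of the response up to an error $m^{-\omega(1)}$. With polynomially many samples, greedy partitioning fails on these trees for every splitting criterion and every lookahead up to that size. Statistical query algorithms of polynomial precision need $d^{(1/2-\epsilon)\log_2m}$ queries. The constant $\frac12$ is sharp: once $d$ exceeds a fixed power of $m$, the partition can be recovered exactly with $d^{(1/2+\epsilon)\log_2m}$ queries.

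## 1. Introduction

Consider a response $Y\in\mathbb R^p$ that is Gaussian given a covariate $X\in[0,1]^d$, and write $G(x)$ for its conditional independence graph at $X=x$. Liu, Chen, Lafferty and Wasserman (2010) define *graph-valued regression* as the problem of estimating the sets on which $G(x)$ is constant, together with the graph on each set. Their estimator, Go-CART, optimizes a Gaussian likelihood over dyadic trees. They give oracle inequalities and a partition consistency theorem for the global optimizer. Since that optimizer is impractical for large $d$, their experiments use a greedy algorithm, whose analysis they leave open.

There is a specific reason to hope that greedy splitting works here. Regression trees are known to fail on parity functions, where the same labels occur on both sides of a split. In graph-valued regression, different cells have different graphs by definition. Distinct Gaussian densities are linearly independent, so every true split changes the distribution of $Y$. A sufficiently rich splitting criterion might therefore find the tree one covariate at a time.

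We show that this is false, and we determine what distinctness of the graphs is worth. For unrestricted trees of depth $h$, the statistical query complexity is about $d^h$. For trees with distinct graphs, at precision polynomial in the number of leaves, it is about $d^{h/2}$.

Section 2 reviews earlier work and Section 3 defines the model and the algorithms. Section 4 states the construction, the resulting lower bounds, and a matching upper bound. Section 5 specializes them to the precision matrices in the simulations of Liu et al. (2010).

## 2. Obstacles to Greedy Partitioning

Optimal dyadic trees can be found by dynamic programming (Blanchard et al., 2007), and Boolean trees with $m$ leaves can be learned in time $d^{O(\log m)}$ (Ehrenfeucht and Haussler, 1989). Three lines of work bear on whether such costs are necessary.

**Parity Examples.** A parity of $h$ covariates is a tree of depth $h$, and learning it at polynomial precision takes about $\binom dh$ statistical queries (Blum et al., 1994; Kearns, 1998). Vardi (2026) proves cryptographic hardness results for Boolean trees. Tan, Klusowski and Balasubramanian (2024) prove lower bounds for a broad class of greedy criteria when the marginal signal is absent or weak. We borrow their device of following the path to a single test point. The Boolean examples repeat their labels, so they do not show that the signal can be weak when all leaves are far apart.

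**Leap Exponents.** For a fixed response model depending on a few independent covariates, Joshi, Misiakiewicz and Srebro (2024) characterize the query complexity by a leap exponent. Their constants depend on the model. With distinct Gaussian leaves the exponent is one, by linear independence (Yakowitz and Spragins, 1968). Our results show that when the precision must be polynomial in the size of the tree, the worst-case exponent is about $h/2$.

**Nearly Equal Mixtures.** Regev and Vijayaraghavan (2017) construct two mixtures of $m$ spherical Gaussians, with any prescribed separation $o(\sqrt{\log m})$ between the means, at total variation distance $m^{-\omega(1)}$. This is the closest precedent for our construction, and we use their idea of having more components than relevant moments. A pair of close mixtures hides one split. We must hide every combination of almost half of the splits at once, using centered Gaussians that differ only in their graphs.

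The construction also uses outlier removal in the manner of Dunagan and Vempala (2004), and an $L^1$ sampling argument from Talagrand (1990) and Cohen and Peng (2015). The upper bound adapts the spectral argument behind the orthogonal array bound of Friedman (1992) and Bierbrauer (1995).

## 3. Trees with Distinct Graphs

### 3.1. Dyadic Partitioning Trees

A dyadic partitioning tree (DPT) $T$ is formed by repeatedly bisecting boxes along coordinate directions, starting from $[0,1]^d$. Its leaves form a partition $\Pi(T)$. Throughout, $h$ bounds the depth of the true tree and $m=2^h$. Fix an integer $\Delta\ge1$ and constants $0<\beta<1/\Delta$ and $\rho\ge1/(1-\beta\Delta)$.

**Definition 3.1.** The class $\mathcal P_h$ consists of the laws of $(X,Y)$ for which some DPT $T^*$ of depth at most $h$ has the following properties.

1. The density $w$ of $X$ is constant on each leaf and takes values in $[1/2,2]$.
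2. Given $X=x$ in leaf $\ell$, we have $Y\sim N(0,\Sigma_\ell)$. The matrix $\Omega_\ell=\Sigma_\ell^{-1}$ has eigenvalues in $[1/\rho,\rho]$. Its graph has maximum degree at most $\Delta$, and its nonzero off-diagonal entries have absolute value at least $\beta$.
3. Different leaves have different graphs.

The density $w$ is unknown, and may be uniform. By the third condition, $\Pi(T^*)$ is exactly the partition induced by $G(x)$.

We measure separation as in Assumption 4.4 of Liu et al. (2010), by
$$\operatorname{sep}(\Sigma,\Sigma')=2\log\Bigl|\frac{\Sigma+\Sigma'}2\Bigr|-\log|\Sigma|-\log|\Sigma'|.$$
We also use their risk
$$R(\mu,\Omega)=\mathbb E\bigl[(Y-\mu(X))^T\Omega(X)(Y-\mu(X))-\log|\Omega(X)|\bigr].$$
The *excess risk* of a fit $(\mu(\cdot),\Omega(\cdot))$ is its risk minus that of the true parameters.

### 3.2. Greedy Partitioning with Lookahead

**Definition 3.2.** A *$k$-lookahead rule* grows a DPT from $n$ observations. At each node it scores every $k$-element set $S$ of covariates and selects the best, breaking ties in a fixed order. It then bisects the node along a coordinate of the selected set.

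The score of $S$, and the coordinate used if $S$ is selected, may be arbitrary measurable functions of:

- the node, the set $S$, and the sets selected at the ancestors of the node;
- the observed values of the covariates in those sets;
- all the responses.

The grown tree is pruned, in any data-dependent way, to at most $n$ leaves.

Greedy Go-CART with nonempty leaves is a 1-lookahead rule. Here $n$ counts both training and held-out observations. The definition also allows scores based on mixture likelihoods, kernels, or the best subtree on the covariates in $S$.

### 3.3. Statistical Query Algorithms

**Definition 3.3.** A *statistical query algorithm* with tolerance $\tau$ adaptively chooses functions $\phi(x,y)$ with values in $[-1,1]$. For each of them, an oracle returns a number within $\tau$ of $\mathbb E\phi(X,Y)$.

The algorithm may be randomized, and its computation between queries is unrestricted. A tolerance $\tau$ corresponds to averaging over about $\tau^{-2}$ observations.

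## 4. Theoretical Properties

Let $H$ be the binary entropy function, in bits. For a graph $G$ with adjacency matrix $A_G$, put
$$\Omega_G=I+\beta A_G,\qquad\Sigma_G=\Omega_G^{-1}.$$
Asymptotic notation refers to $h\to\infty$. The lower bounds use the following parameters.

**Assumption 4.1.** The constants $\kappa$ and $\delta$ satisfy $0<\kappa<1/2$ and $0<\delta<1-H(\kappa)$. The dimension $p=p_h$ is even, and
$$p=o(h),\qquad\liminf_{h\to\infty}\frac{\Delta p\log_2p}{2h}>1.$$

**Theorem 4.1.** *Under Assumption 4.1 there is $c>0$ such that, for all large $h$, there are graphs $G_b$ on $p$ vertices with maximum degree at most $\Delta$, and weights $w(b)$ with average one, indexed by $b\in\{\pm1\}^h$, with the following properties.*

*(a) $|w(b)-1|\le m^{-c}$ for every $b$.*

*(b) For $b\ne b'$, the graphs $G_b$ and $G_{b'}$ differ in at least $cp$ edges, and $\operatorname{sep}(\Sigma_{G_b},\Sigma_{G_{b'}})\ge cp$.*

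*(c) Let $\mathbb P(B=b)=w(b)/m$ and $Y\mid B=b\sim N(0,\Sigma_{G_b})$. For every $U\subseteq[h]$ with $|U|\le\kappa h$,*
$$\bigl\|\mathcal L(B_U,Y)-\operatorname{Unif}\{\pm1\}^U\otimes\mathcal L(Y)\bigr\|_1\le\eta:=\exp\bigl(-c\,p\,m^{\delta/p}\bigr).$$

Since $h/p\to\infty$, we have $\eta=m^{-\omega(1)}$. This holds already for $\Delta=1$, when every graph is a matching.

To obtain a regression problem, let $B(x)\in\{\pm1\}^d$ record which half of $[0,1]$ contains each coordinate of $x$. For a tuple $J=(j_1,\dots,j_h)$ of distinct coordinates, let $P_J$ be the law under which $X$ has density $w(B_J(x))$ and $Y$ given $X=x$ is centered Gaussian with precision matrix $\Omega_{G_{B_J(x)}}$. Then $P_J\in\mathcal P_h$, and the true tree bisects each coordinate of $J$ once on every path.

In the next two theorems, Assumption 4.1 holds, $d\ge m$, and $J$ is uniformly random. The $o(1)$ terms are uniform over $d$ and over the procedures considered.

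**Theorem 4.2.** *Apply any $k$-lookahead rule with $k\le\kappa h$ to $n\le\eta^{-1/2}$ observations from $P_J$. With probability $1-o(1)$, its partition does not refine $\Pi(T^*)$, and every fit that is constant on its leaves has excess risk at least $cp/4$.*

The difficulty is not confined to procedures that grow trees.

**Theorem 4.3.** *Consider any algorithm that makes at most $q$ statistical queries to $P_J$, with tolerance $\tau\ge2m\eta$. There is an oracle for which, with probability at least*
$$1-\frac{4qm}{\tau^2}\Bigl(\frac hd\Bigr)^{\kappa h}-o(1),$$
*both of the following hold. If the algorithm outputs a fit $(\mu(\cdot),\Omega(\cdot))$ of any form, its excess risk is at least $cp/4$. If it outputs a DPT with at most $2^{d/2}$ leaves, that tree does not refine $\Pi(T^*)$.*

Some bound on the number of leaves is needed, since bisecting all $d$ coordinates always refines the true partition.

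We next give a matching algorithm. It applies to trees of any shape and to every $p$.

**Theorem 4.4.** *For each $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,\Delta,\beta,\rho)$ such that the following holds for $h\ge C$ and $d,p\ge2$. There is a statistical query algorithm with tolerance $m^{-C}$ that returns exactly $\Pi(T^*)$ for every law in $\mathcal P_h$. It uses at most*
$$d^{(1/2+\epsilon)h}\,2^{Ch^2}p^C$$
*queries and arithmetic operations. If its queries are answered by averages over $n\ge m^{3C}\log(dp)$ observations, it succeeds with probability at least $1-1/d$.*

Applying Theorem 4.3 with $\kappa=(1-\epsilon)/2$ and Theorem 4.4 with $\epsilon/2$ determines the exponent.

**Corollary 4.5.** *Let $p$ be as in Assumption 4.1. For each $\epsilon\in(0,1/2)$ there is $C$ such that, for all large $h$ and all $d\ge m^C$, the number of queries of tolerance $m^{-C}$ needed to recover $\Pi(T^*)$ with probability $1/2$, uniformly over $\mathcal P_h$, lies between*
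$$d^{(1/2-\epsilon)\log_2m}\qquad\text{and}\qquad d^{(1/2+\epsilon)\log_2m}.$$

Theorem 4.1 allows any $\kappa<1/2$ and any separation of order $o(\log m)$. Both ranges are sharp.

**Proposition 4.6.** *Let $P\in\mathcal P_h$ have at least two leaves.*

*(a) For fixed $\epsilon\in(0,1/2)$ and large $h$, there is a set $S$ of at most $(1/2+\epsilon)h$ covariates with $\|\mathcal L(X_S,Y)-\operatorname{Unif}[0,1]^S\otimes\mathcal L(Y)\|_1\ge m^{-O(1)}$.*

*(b) If every pair of leaves has separation at least $4\log m$, then the laws of $Y$ on the two children of the root are at total variation distance at least $1/2$.*

The proofs are in the appendix.

## 5. The Synthetic Model

The simulations of Liu et al. (2010) use the matrices $\Omega_G$ with $\beta=0.245$ and $\Delta=4$. Since $\beta\Delta<1$, our results apply to this family.

In general, take $\Delta'<\Delta$ and $p\sim2h/(\Delta'\log_2h)$. Then $p\,m^{\delta/p}=h^{1+\delta\Delta'/2+o(1)}$. Choosing $\Delta'$ and $\delta$ close to their upper limits gives
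$$\eta\le\exp(-h^{1+a})\qquad\text{for any fixed }a<\tfrac\Delta2\bigl(1-H(\kappa)\bigr).$$

Now let $\Delta=4$ and $d=m$. The excess risk bound in Theorem 4.1 of Liu et al. (2010) tends to zero once $n\gg p^2m^3\log d$. Theorem 4.4 also recovers the partition from polynomially many observations. In contrast, Theorem 4.2 with small $\kappa$ shows that in the worst case greedy Go-CART needs
$$n\ge\exp\bigl((\log m)^{3-o(1)}\bigr)$$
observations. Below this size its excess risk diverges, and changing the splitting criterion does not help. Lookahead over $0.49\log_2m$ covariates still leaves the required sample size superpolynomial.

## 6. Conclusions

The guarantees for global Go-CART do not extend to greedy partitioning, or to statistical query algorithms with polynomial resources. This remains true when all cells have different, well separated, bounded-degree graphs. Distinctness of the graphs reduces the query complexity to its square root and no further.

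The lower bounds concern the algorithms of Section 3, and the matching upper bound is for centered responses. The design density in our examples is $1+O(m^{-c})$. We have not shown that the constant $1/2$ is attained under an exactly uniform design, nor that the rate at which $\eta$ tends to zero is optimal.

## Appendix A. Proofs of Technical Results

### A.1. Proof of Theorem 4.1

We find more than $m$ graphs whose densities nearly lie in a space of dimension about $m^\delta$. Hiding all small sets of covariates then imposes about $m^{\delta+H(\kappa)}\ll m$ linear constraints. A random assignment of graphs to leaves almost satisfies them, and a small change of weights satisfies them exactly.

Write $\theta=\beta\Delta<1$. If $G$ has maximum degree at most $\Delta$, the eigenvalues of $\Omega_G$ lie in $[1-\theta,1+\theta]$. Let $g_G$ be the density of $N(0,\Sigma_G)$.

**Step 1: Many separated graphs.** Divide the vertices into two halves, and take unions of $\Delta$ perfect matchings between the halves. There are $((p/2)!)^\Delta$ tuples of matchings, and each union arises from at most $\Delta^{\Delta p/2}$ tuples. This gives $p^{(\Delta/2-o(1))p}$ graphs of maximum degree at most $\Delta$.

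At most $p^{2\alpha p}$ graphs differ from a given graph in at most $\alpha p$ edges. By Assumption 4.1, for a small constant $\alpha>0$ we can therefore select $2M$ graphs, where $M=\lceil m^{1+\alpha}\rceil$, any two of which differ in at least $\alpha p$ edges.

For two selected graphs, the eigenvalues $\lambda_i$ of $\Omega_G^{-1/2}\Omega_{G'}\Omega_G^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Hence, for a constant $c_\theta>0$,
$$\operatorname{sep}(\Sigma_G,\Sigma_{G'})=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}\ge c_\theta\sum_i(\lambda_i-1)^2\ge\frac{c_\theta}4\|\Omega_G-\Omega_{G'}\|_F^2\ge\frac{c_\theta\beta^2\alpha p}2.$$
So (b) holds for any injective assignment of selected graphs to leaves.

**Step 2: A low-dimensional approximation.** With $\varphi$ the standard Gaussian density,
$$g_G(y)=|\Omega_G|^{1/2}\varphi(y)\exp(-\beta y^TA_Gy/2).$$
Here $|\Omega_G|\le1$, because $\Omega_G$ has trace $p$. Let $t=\lceil p\,m^{\delta/p}\rceil$, and form $F_G$ by replacing the exponential function with its Taylor polynomial of degree $t$. The remainder is at most
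$$\sum_{j>t}\frac{(\theta\|y\|^2/2)^j}{j!}\le\theta^{t/2}e^{\sqrt\theta\|y\|^2/2}.$$
Since $t/p\to\infty$, for large $h$ we have
$$\|g_G-F_G\|_1\le\theta^{t/2}(1-\sqrt\theta)^{-p/2}\le\zeta:=\theta^{t/4}.$$
All the $F_G$ lie in a linear space of dimension
$$D=\binom{p+2t}p\le(6e)^pm^\delta=m^{\delta+o(1)}.$$
By John's theorem this space has a Euclidean norm $|\cdot|$ with $\|f\|_1\le|f|\le\sqrt D\|f\|_1$. We regard the $F_G$ as vectors in this Euclidean space. They satisfy $|F_G|^2\le4D$.

We next discard graphs of high leverage. Put
$$\Lambda=D\log(1+8MD/\zeta^2)\le m^{\delta+o(1)},$$
where we used $t=m^{o(1)}$. Let $V=\zeta^2I+\sum_GF_GF_G^T$, with the sum over the graphs not yet discarded. As long as some graph has $F_G^TV^{-1}F_G>\Lambda/M$, discard it and update $V$.

Each removal multiplies $\det V$ by $1-F_G^TV^{-1}F_G<e^{-\Lambda/M}$. At all times $\zeta^{2D}\le\det V\le(\zeta^2+8MD)^D$. The process therefore stops at a family $\mathcal G$ with $M\le|\mathcal G|\le2M$.

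Let $u_i$ be orthonormal eigenvectors of $\sum_{G\in\mathcal G}F_GF_G^T$ for the eigenvalues $\sigma_i\ge\zeta^2$. Define
$$e_i(G)=(|\mathcal G|/\sigma_i)^{1/2}\langle u_i,F_G\rangle,\qquad\tilde g_G=\sum_i\langle u_i,F_G\rangle u_i.$$
The functions $e_i$ are orthonormal under the uniform law on $\mathcal G$, and
$$\sum_ie_i(G)^2\le2|\mathcal G|\,F_G^TV^{-1}F_G\le4\Lambda.\tag{A.1}$$
The residual $f=F_G-\tilde g_G$ lies in the span of the remaining eigenvectors, so $|f|^4=\langle f,F_G\rangle^2\le\zeta^2|f|^2$. Thus
$$\|g_G-\tilde g_G\|_1\le2\zeta\qquad(G\in\mathcal G).\tag{A.2}$$

**Step 3: Assigning graphs to leaves.** Let $\nu$ be the uniform law on $\mathcal Z=\{\pm1\}^h\times\mathcal G$, and write $\chi_S(b)=\prod_{j\in S}b_j$. Let $\mathcal W$ be the span of the orthonormal functions $\chi_S(b)e_i(G)$ with $|S|\le\kappa h$. Let $K$ be its reproducing kernel in $L^2(\nu)$.

There are at most $m^{H(\kappa)}$ such sets $S$. So (A.1) gives
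$$|K(z,z')|\le Q,\qquad\nu\bigl(K(z,\cdot)^2\bigr)=K(z,z)\le Q,\qquad\text{where }Q=4\Lambda m^{H(\kappa)}.$$
Fix $c_0>0$ with $3c_0<\min\{\alpha,1-H(\kappa)-\delta\}$, and put $\xi=m^{-c_0}$. For large $h$ we have $Q\le m\xi^3$. For measures $\mu,\mu'$ on $\mathcal Z$, define
$$\|\mu-\mu'\|_{\mathcal W}=\sup_{f\in\mathcal W,\ \nu|f|\le1}\max\Bigl\{|\mu f-\mu'f|,\ \bigl|\mu|f|-\mu'|f|\bigr|\Bigr\}.$$

**Lemma A.1.** *Let $z_1,\dots,z_r$ be independent points of $\mathcal Z$, with $r\ge m$. Let $\mu$ be the average of their laws and $\hat\mu$ their empirical measure. If $\mu(K(z,\cdot)^2)\le4Q$ for all $z$, then $\mathbb E\|\hat\mu-\mu\|_{\mathcal W}=o(\xi)$.*

*Proof.* Let $\varepsilon_i$ be independent random signs. Symmetrization costs a factor of two, and the contraction inequality removes the absolute value from $|f|$ at the cost of another factor of two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Adding the bounds for the two terms in the maximum gives
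$$\mathbb E\|\hat\mu-\mu\|_{\mathcal W}\le6\,\mathbb E\sup_{f\in\mathcal W,\ \nu|f|\le1}\Bigl|\frac1r\sum_i\varepsilon_if(z_i)\Bigr|\le6\,\mathbb E\max_{z\in\mathcal Z}\Bigl|\frac1r\sum_i\varepsilon_iK(z,z_i)\Bigr|.$$
The second inequality uses $f(z_i)=\nu(fK(\cdot,z_i))$.

For each $z$, the summands are centered, are bounded by $Q$, and have total variance at most $4Qr$. Also $\log|\mathcal Z|=O(h)$. Bernstein's inequality and a union bound make the last expectation $O(\sqrt{Qh/r}+Qh/r)=o(\xi)$. ∎

We apply the lemma twice, so that no graph is used more than once. First send each $G\in\mathcal G$ to an independent uniform leaf $b(G)$. Let $\mathcal G_b$ be the set of graphs sent to $b$, and let $\nu_1$ be the empirical measure of the points $(b(G),G)$. The average law of these points is $\nu$. With probability tending to one, the following all hold:

- $\|\nu_1-\nu\|_{\mathcal W}\le\xi$, by Lemma A.1.
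- Every $|\mathcal G_b|$ is within a factor $1\pm\xi$ of $|\mathcal G|/m$. By Chernoff's bound, this fails with probability at most $2m\exp(-\xi^2m^\alpha/3)$.
- $\nu_1(K(z,\cdot)^2)\le2Q$ for every $z$. The summands lie in $[0,Q^2]$, so this fails with probability at most $|\mathcal Z|\exp(-|\mathcal G|/(3Q))$.

Fix such an outcome. Now choose $G_b$ uniformly from $\mathcal G_b$, independently for each $b$. These graphs are distinct. Let $\nu_2$ be the average law of the points $(b,G_b)$, and let $\nu_3$ be their empirical measure.

Pointwise, $\nu_2$ is within a factor $1\pm2\xi$ of $\nu_1$. Hence $\|\nu_2-\nu_1\|_{\mathcal W}\le3\xi$ and $\nu_2(K(z,\cdot)^2)\le4Q$. By Lemma A.1 we can fix the $G_b$ so that $\|\nu_3-\nu_2\|_{\mathcal W}\le\xi$.

Altogether $\|\nu_3-\nu\|_{\mathcal W}\le5\xi$. For $f\in\mathcal W$ this gives $\nu|f|\le2\nu_3|f|$, and therefore
$$|\nu f-\nu_3f|\le10\xi\,\nu_3|f|.\tag{A.3}$$

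**Step 4: Correcting the weights.** By (A.3), the map $f\mapsto\nu f-\nu_3f$ is a well-defined linear functional of norm at most $10\xi$ on a subspace of $L^1(\nu_3)$. The Hahn–Banach theorem extends it to $L^1(\nu_3)$ with the same norm. Thus there are numbers $w_0(b)$ with $|w_0(b)-1|\le10\xi$ such that
$$\frac1m\sum_bw_0(b)f(b,G_b)=\nu f\qquad(f\in\mathcal W).\tag{A.4}$$
Divide $w_0$ by its average to obtain $w$. Then $|w-1|\le30\xi$, which gives (a) for any $c<c_0$.

Let $|U|\le\kappa h$ and $u\in\{\pm1\}^U$. Apply (A.4) to $\mathbf 1\{b_U=u\}e_i(G)$ and to $e_i(G)$, both of which lie in $\mathcal W$. Since $\tilde g_G$ is a linear function of $(e_i(G))_i$, we obtain
$$\frac1m\sum_{b:\,b_U=u}w(b)\tilde g_{G_b}=2^{-|U|}\,\frac1m\sum_bw(b)\tilde g_{G_b}.$$
Replace $\tilde g$ by $g$ on both sides and sum the $L^1$ errors over $u$. By (A.2), the distance in (c) is at most $4\zeta=4\theta^{t/4}$. This proves (c) for small enough $c$. ∎

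### A.2. Proof of Theorem 4.2

Let $P_0$ be the law under which $X$ is uniform and independent of $Y$, and $Y$ has density $\bar g=m^{-1}\sum_bw(b)g_{G_b}$. We record two facts.

First, delete the coordinates in $J$, except for at most $\kappa h$ of them. By Theorem 4.1(c), the laws of the remaining variables under $P_J$ and $P_0$ are within $\eta$ in $L^1$.

Second, let $\mathcal E_b(\mu,\Omega)\ge0$ be the excess loss of fixed parameters $(\mu,\Omega)$ when the true graph is $G_b$. For $b\ne b'$, write $\Sigma=\Sigma_{G_b}$ and $\Sigma'=\Sigma_{G_{b'}}$. Then
$$\mathcal E_b+\mathcal E_{b'}\ge\operatorname{tr}\bigl(\Omega(\Sigma+\Sigma')\bigr)-2\log|\Omega|-\log|\Sigma|-\log|\Sigma'|-2p\ge\operatorname{sep}(\Sigma,\Sigma').$$
The second inequality holds because the minimum is attained at $\Omega^{-1}=(\Sigma+\Sigma')/2$, as in Liu et al. (2010). Consequently,
$$\text{for each }(\mu,\Omega),\text{ at most one }b\text{ has }\mathcal E_b(\mu,\Omega)<cp/2.\tag{A.5}$$

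Draw a uniform test point $x$, independently of everything else, and put $r=\lceil\log_2(nm)\rceil$. Since $\log(1/\eta)=m^{o(1)}$, we have $r=m^{o(1)}$. The output leaves of depth greater than $r$ have total volume at most $n2^{-r}\le1/m$.

For a nonempty $I\subseteq[h]$ with $|I|\le k$, let $W_I=[d]\setminus\{j_i:i\notin I\}$. Consider the restricted rule that scores only subsets of $W_I$. Let $E_I$ be the event that the sets it selects in its first $r$ steps towards $x$ cover $\{j_i:i\in I\}$.

Suppose that the original rule selects a set meeting $J$ within its first $r$ steps towards $x$. Let $S$ be the first such set, and let $I=\{i:j_i\in S\}$. Every selection up to and including $S$ lies in $W_I$. By induction along the path, the restricted rule makes the same selections. So $E_I$ occurs.

Given $J$ and $x$, the event $E_I$ depends only on the responses and the covariates in $W_I$. Its probability therefore changes by at most $n\eta$ if the sample is drawn from $P_0$.

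Under $P_0$, the sample is independent of $J$. Given the sample, $x$ and $W_I$, the tuple $(j_i)_{i\in I}$ is uniform among tuples of distinct elements of $W_I$. The restricted rule selects at most $rk$ coordinates. Hence, under the original law,
$$\mathbb P(E_I)\le\Bigl(\frac{rk}{d-h}\Bigr)^{|I|}+n\eta.$$
Summing over $I$, the expected volume of the output leaves that have been cut along some coordinate of $J$ is at most
$$\frac1m+\Bigl(1+\frac{rk}{d-h}\Bigr)^h-1+mn\eta=o(1).$$
By Markov's inequality, this volume is at most $1/8$ with probability $1-o(1)$. In that case the partition does not refine $\Pi(T^*)$.

In every other leaf, each value of $B_J$ occupies a fraction $1/m$ of the volume. By (A.5), any leafwise constant fit has excess loss at least $cp/2$ outside a set of volume at most $1/8+1/m$. Since $w\le2$, that set has probability at most $1/2$. The excess risk is thus at least $cp/4$. ∎

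### A.3. Proof of Theorem 4.3

We use the usual Fourier argument for statistical queries, allowing for the error $\eta$.

Fix a query $\phi$. Under $P_0$ and every $P_J$, the conditional law of $X$ given $(B(X),Y)$ is the same. We may therefore assume that $\phi$ is a function of $(B(x),y)$, and expand it as $\sum_{S\subseteq[d]}\hat\phi(S,y)\chi_S(B(x))$.

The likelihood ratio $L=dP_J/dP_0=w(B_J)g_{G_{B_J}}/\bar g$ lies in $[0,m]$, so $\mathbb E_0L^2\le m$. Its coefficient $\hat L(\emptyset,y)$ equals one. Hence
$$\mathbb E_J\phi-\mathbb E_0\phi=\sum_{\emptyset\ne S\subseteq J}\mathbb E_0\bigl[\hat\phi(S,Y)\hat L(S,Y)\bigr].$$

For $1\le|S|\le\kappa h$, Theorem 4.1(c) gives $\mathbb E_0|\hat L(S,Y)|\le\eta$. These terms contribute at most $m\eta\le\tau/2$ in absolute value. By Cauchy–Schwarz, the square of the remaining sum is at most
$$m\sum_{S\subseteq J,\ |S|>\kappa h}\mathbb E_0\hat\phi(S,Y)^2.$$
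We have $\mathbb P(S\subseteq J)\le(h/d)^{|S|}$ and $\sum_S\mathbb E_0\hat\phi(S,Y)^2\le1$. Markov's inequality now gives
$$\mathbb P\bigl(|\mathbb E_J\phi-\mathbb E_0\phi|>\tau\bigr)\le\frac{4m}{\tau^2}\Bigl(\frac hd\Bigr)^{\kappa h}.\tag{A.6}$$

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is permitted. Condition on the random seed of the algorithm, and consider the run in which every answer is $\mathbb E_0\phi$. Its queries and output do not depend on $J$. The actual run agrees with it, except with probability at most $q$ times the bound (A.6). It remains to show that a fixed output fails for most $J$.

A fixed tree with at most $2^{d/2}$ leaves has a leaf of depth at most $d/2$. If the tree refines $\Pi(T^*)$, that leaf has been cut along every coordinate of $J$. This has probability at most $2^{-h}$.

For a fixed fit, let $b^*(x)$ be the exceptional label in (A.5) at $x$, chosen arbitrarily if there is none. Outside a set of volume $o(1)$, each sign occurs at most $2d/3$ times in $B(x)$. For such $x$,
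$$\mathbb P\bigl(B_J(x)=b^*(x)\bigr)\le\Bigl(\frac{2d}{3(d-h)}\Bigr)^h=o(1).$$
So the set $\{x:B_J(x)=b^*(x)\}$ has expected volume $o(1)$. With probability $1-o(1)$ its $P_J$-probability is at most $1/2$, and then the excess risk is at least $cp/4$. ∎

### A.4. Proof of Theorem 4.4

Constants in this section depend only on $\epsilon,\Delta,\beta,\rho$. Put $k=\lfloor(1/2+\epsilon)h\rfloor$ and $L=\lceil8/\epsilon\rceil$, and assume $h\ge2L$.

Encode the first $h$ binary digits of each coordinate as signs. Then $T^*$ is a decision tree on $dh$ digits. Call a digit *relevant* if some node of $T^*$ reads it. There are fewer than $2^h$ relevant digits.

If $f$ is constant on the leaves, its Fourier coefficient $\hat f(S)$ under the uniform measure vanishes unless all digits of $S$ are read on a single path. In particular, $f$ has at most $4^h$ nonzero coefficients, all with $|S|\le h$.

Define
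$$\gamma=\frac\beta{(\Delta+1)\rho^2},\qquad\mathcal V=\{v\in\mathbb Z^p:\|v\|_1\le2L^4\},\qquad s_v(x)=v^T\Sigma(x)v.$$
Then $|\mathcal V|\le p^{O(1)}$, and $0\le s_v\le\bar s:=4\rho L^8$ for $v\in\mathcal V$.

**Lemma A.2.** *For any collection of at most $L$ leaves, there is $v\in\mathcal V$ such that the values of $s_v$ on these leaves differ pairwise by at least $\gamma$.*

*Proof.* For two leaves, $\Omega-\Omega'=\Omega(\Sigma'-\Sigma)\Omega'$ has an entry of size at least $\beta$. Rows of $\Omega$ and $\Omega'$ have $\ell_1$ norm at most $\rho\sqrt{\Delta+1}$. Hence $\Sigma-\Sigma'$ has an entry of size at least $\gamma$. By polarization, some integer vector $u$ with $\|u\|_1\le2$ satisfies $|u^T(\Sigma-\Sigma')u|\ge\gamma$.

Choose such a vector $u_i$ for each pair $i$ of leaves. Put $v=\sum_in_iu_i$, with the $n_i$ independent and uniform on $\{1,\dots,2L^2\}$. Then $v\in\mathcal V$.

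For pair $i$, the difference $v^T(\Sigma-\Sigma')v$ is a quadratic in $n_i$ whose leading coefficient has size at least $\gamma$. It can have size less than $\gamma$ only when $n_i$ is at distance less than one from a root, which allows at most four integers. The total failure probability is at most $\binom L2\cdot4/(2L^2)<1$. ∎

The algorithm uses the statistics
$$\Gamma(S,v,j)=\frac{\mathbb E\bigl[\chi_S(X)(v^TY)^{2j}\bigr]}{(2j-1)!!}=\widehat{w s_v^j}(S),$$
where $\chi_S$ is the product of the digits in $S$ and $(-1)!!=1$. If $\Gamma(S,v,j)\ne0$, every digit in $S$ is relevant. The next lemma shows that a new relevant digit can always be found.

**Lemma A.3.** *There are constants $C_1,C_2$ with the following property. Let $\mathcal R$ be a set of digits that omits some relevant digit. Then there are $v\in\mathcal V$, $0\le j\le C_1h$, and a set $S$ with $|S|\le h$, such that*
$$1\le|S\setminus\mathcal R|\le k\qquad\text{and}\qquad|\Gamma(S,v,j)|\ge2^{-C_2h}.$$

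*Proof.* Choose a node that reads a digit outside $\mathcal R$. Fix the digits in $\mathcal R$ at the values of a point in that node. The restricted tree $T'$ has depth at most $h$ and at least two leaves. Its leaves belong to different leaves of $T^*$.

We first find $v$ and a polynomial $\pi$ such that the restriction $f$ of $w\,\pi(s_v)$ has a Fourier coefficient of size at least $2^{-O(h)}$ at a level between $1$ and $k$. Expectations and norms of $f$ refer to the uniform measure on the remaining digits.

*Case 1: $T'$ has fewer than $L$ leaves.* Its depth is then at most $k$. Choose $v$ separating two leaves, and let $s_0$ be the value of $s_v$ on one of them. Put $\pi(s)=s-s_0$. The function $f$ vanishes on one leaf and has size at least $\gamma/2$ on the other. So some nonconstant coefficient has size at least $\gamma4^{-h-1}$, and its level is at most $k$.

*Case 2: $T'$ has at least $L$ leaves.* Choose $v$ separating $L$ of them. The open intervals of radius $\gamma/2$ around their $s_v$-values are disjoint. Thus for one of these values, say $s_0$, the set $\{|s_v-s_0|<\gamma/2\}$ has measure at most $1/L$. Put
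$$\pi(s)=\bigl(1-(s-s_0)^2/\bar s^2\bigr)^r,$$
where $r=O(h)$ is chosen so that $\exp(-r\gamma^2/(4\bar s^2))\le2^{-h}/(4L)$.

Then $f\ge0$. Also $f\ge1/2$ on one leaf, so $\|f\|_2^2\ge2^{-h}/4$. By Cauchy–Schwarz,
$$\hat f(\emptyset)\le\frac{\|f\|_2}{\sqrt L}+\frac{2^{-h}}{2L}\le\frac{2\|f\|_2}{\sqrt L}.\tag{A.7}$$

Write $z^{(i)}$ for $z$ with digit $i$ flipped. The event that $T'$ reads digit $i$ on input $z$ is unchanged by this flip, and outside that event $f(z)=f(z^{(i)})$. Since $f\ge0$, we have $(f(z)-f(z^{(i)}))^2\le f(z)^2+f(z^{(i)})^2$. Therefore
$$\sum_U|U|\hat f(U)^2=\frac14\sum_i\mathbb E\bigl(f(z)-f(z^{(i)})\bigr)^2\le\frac12\,\mathbb E\bigl[f(z)^2\cdot\#\{\text{digits read on }z\}\bigr]\le\frac h2\|f\|_2^2.\tag{A.8}$$
This inequality is the source of the constant $1/2$.

By (A.8), the levels above $k$ carry at most a fraction $1/(1+2\epsilon)\le1-\epsilon$ of $\|f\|_2^2$. By (A.7), level zero carries at most a fraction $\epsilon/2$. So the levels from $1$ to $k$ carry at least a fraction $\epsilon/2$. One of their at most $4^h$ nonzero coefficients has square at least $\epsilon8^{-h-1}$.

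In either case, let $U$ index the coefficient found. It is a signed sum of the coefficients of the unrestricted function $w\,\pi(s_v)$ at the sets $S$ with $S\setminus\mathcal R=U$. At most $4^h$ of these are nonzero, so one has size at least $2^{-O(h)}$.

Finally, $\pi$ has degree $O(h)$, and the absolute values of its coefficients sum to at most $\max\{1+\bar s,5^r\}=2^{O(h)}$. Expanding $\pi$ in monomials gives the required $j$. ∎

**Queries.** Let $\tau_0=2^{-C_3h}$, for a sufficiently large constant $C_3$. For $v\in\mathcal V$ and $j\le C_1h$, the variable $Z=(v^TY)^{2j}/(2j-1)!!$ satisfies $\mathbb EZ^2\le(4\bar s)^{2j}\le2^{O(h)}$. Truncating $Z$ at a level $A$ changes $\Gamma$ by at most $\mathbb EZ^2/A$. So for a suitable $A=2^{O(h)}$, the query $\chi_S\min(Z,A)/A$ with tolerance $2^{-O(h)}$ estimates $\Gamma(S,v,j)$ to within $\tau_0$.

**Finding the relevant digits.** Start with $\mathcal R=\emptyset$. Estimate $\Gamma(S,v,j)$ for all $v\in\mathcal V$, all $j\le C_1h$, and all $S$ with $|S|\le h$ and $|S\setminus\mathcal R|\le k$. Add $S$ to $\mathcal R$ whenever an estimate exceeds $\tau_0$ in absolute value. Repeat until $\mathcal R$ stops growing.

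Only relevant digits are added. By Lemma A.3, the process stops only when all of them have been found. There are at most $2^h$ rounds, and each examines at most $(dh+1)^k2^{h^2}$ sets.

**Finding the leaves.** The last round estimates every possibly nonzero Fourier coefficient of $w$ and of each $ws_v$. Set to zero the estimates of size at most $\tau_0$. The resulting expansions approximate $w$ and $ws_v$ uniformly to within $2\tau_04^h$. For large $C_3$, their ratio $\hat s_v$ is within $\gamma/5$ of $s_v$ everywhere.

By Lemma A.2, two points lie in the same leaf exactly when their $\hat s_v$-values differ by less than $\gamma/2$ for all $v\in\mathcal V$. The leaf of a point can now be read off, since the digits on its path are exactly those whose flip changes the leaf. Every leaf contains a point at which at most $h$ digits equal $-1$, all of them in $\mathcal R$. Examining these at most $2^{h^2}$ points yields $\Pi(T^*)$. The total cost is at most $d^k2^{O(h^2)}p^{O(1)}$.

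All queries come from a fixed family of size $O(h)(dh+1)^hp^{O(1)}$. Hoeffding's inequality and a union bound over this family give the statement about sample averages, after increasing $C$. ∎

### A.5. Proof of Proposition 4.6

For (a), apply Lemma A.3 with $\mathcal R=\emptyset$. The corresponding truncated query involves at most $(1/2+\epsilon)h$ covariates, and its mean under $P$ has size at least $m^{-O(1)}$. Its mean is zero when those covariates are uniform and independent of $Y$.

For (b), centered Gaussian densities satisfy $\int\sqrt{g_\ell g_{\ell'}}=\exp(-\operatorname{sep}(\Sigma_\ell,\Sigma_{\ell'})/4)\le1/m$. Let $f=\sum_\ell a_\ell g_\ell$ and $f'=\sum_{\ell'}a'_{\ell'}g_{\ell'}$ be the densities of $Y$ on the two children. They have $m_1$ and $m_2$ components, with $m_1+m_2\le m$. Then
$$\int\min(f,f')\le\int\sqrt{ff'}\le\frac1m\sum_{\ell,\ell'}\sqrt{a_\ell a'_{\ell'}}\le\frac{\sqrt{m_1m_2}}m\le\frac12.$$
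The total variation distance is one minus the left side. ∎

## References

Bierbrauer, J. (1995). Bounds on orthogonal arrays and resilient functions. *Journal of Combinatorial Designs* **3** 179–183.

Blanchard, G., Schäfer, C., Rozenholc, Y. and Müller, K.-R. (2007). Optimal dyadic decision trees. *Machine Learning* **66** 209–241.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *STOC*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* **68** 335–373.

Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation* **82** 231–246.

Friedman, J. (1992). On the bit extraction problem. In *FOCS*.

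Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45** 983–1006.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, H., Chen, X., Lafferty, J. and Wasserman, L. (2010). Graph-valued regression. arXiv:1006.3972.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. In *FOCS*. arXiv:1710.11592.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society* **108** 363–369.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

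Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* **39** 209–214.
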